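# The cost of nonconvexity for the minimal time function associated with a collection of sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Qin showed that the minimal time function associated with a collection of disjoint closed convex sets equals the minimum time for their union. We determine how far this fails without convexity, for $C^2$ targets in $\mathbb R^n$. Suppose that $m$ sets lie in a ball of radius $\delta$, and that an optimal mean velocity belongs to the convex hull of each set and enters the target with normal speed $h>0$. As the minimum time $t$ tends to zero, the largest possible loss is
$$\theta\,\frac{\delta^2t^2}{2h\,(R_1+\cdots+R_m)}+o(t^2),\qquad 1\le\theta\le\frac\pi2 .$$
Here $R_1,\dots,R_m$ are the $m$ smallest positive principal radii of curvature at the arrival point, missing radii being infinite. Both $1$ and $\pi/2$ are optimal absolute constants. The proof rests on a sharp colorful Carathéodory theorem for ellipsoids. We also determine the corresponding loss for $m$ equal sets up to an absolute factor, and characterize the $C^2$ targets for which $m$ equal sets never lose time.

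**Mathematics Subject Classification.** 49J52, 49J53, 52A35.

*Keywords and phrases:* Minimal time function, nonconvex dynamics, principal curvatures, colorful Carathéodory theorem, little Grothendieck inequality.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty and closed. Let $\mathcal U=\{U_1,\dots,U_m\}$ be a collection of nonempty subsets of $\mathbb R^n$, repetitions allowed, with union $\mathbb U$. In [16], Nguyen and Qin introduced the function
$$T_{\mathcal U,\Omega}(x)=\inf\{t_1+\cdots+t_m:\ t_i\ge0,\ (x+t_1U_1+\cdots+t_mU_m)\cap\Omega\ne\emptyset\}.$$
It is the time needed to reach $\Omega$ using at most one velocity from each set. For one convex set it is the classical minimal time function; see, *e.g.*, [7, 15].

Let $\mathcal T$ be the minimum time to $\Omega$ for the differential inclusion $\dot y\in\mathbb U$. One always has $\mathcal T\le T_{\mathcal U,\Omega}$. The starting point of [16] is its Theorem 3.1, which gives equality for disjoint closed convex sets. Convexity is assumed again in that paper for the principle of optimality and for the subdifferential formulas outside the target.

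A simple example shows what happens otherwise. Let $\Omega$ be the closed unit ball of $\mathbb R^3$, and let $U_1=\{(\pm1,0,1)\}$, $U_2=\{(0,\pm1,1)\}$ and $x=(0,0,-1-t)$. Then
$$\mathcal T(x)=t,\qquad T_{\mathcal U,\Omega}(x)=t+t^2/4+o(t^2)\quad\text{as }t\to0^+.$$
Either set could produce the optimal mean velocity $(0,0,1)$ by switching, but one velocity from each set cannot.

We ask how large this loss can be when each of $m$ sets contains the optimal mean velocity in its convex hull. For a $C^2$ target and transversal arrival, we prove that the worst loss is $\delta^2\Psi_mt^2/(2h)+o(t^2)$, in the notation of the abstract, where
$$\frac1{R_1+\cdots+R_m}\le\Psi_m\le\frac{\pi/2}{R_1+\cdots+R_m}.\tag{1.1}$$
Neither absolute constant can be improved. Whenever the lower bound is positive, it is realized by disjoint two-point sets. These satisfy every hypothesis of [16, Thm. 3.1] except convexity. If the $m$ sets are required to be equal, then $\Psi_m$ is replaced by a quantity comparable to
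$$\sum_{j\ge m}\big(\sqrt{R_1}+\cdots+\sqrt{R_j}\big)^{-2},\tag{1.2}$$
which can be $m$ times smaller.

Zigzag paths for nonconvex velocity sets have been studied in Zermelo navigation [8, 14], but the results closest to (1.1) belong to convex geometry. In [3], Bárány proved the colorful Carathéodory theorem, which gives $\Psi_m=0$ when $R_m=\infty$. In [1], Adiprasito, Bárány, Mustafa and Terpai gave a dimension-free version. Its averaging argument, which goes back to Cassels and Maurey, gives $\Psi_m\le1/(mR_1)$. For a single set, Tinarrage [19] obtained the optimal dimension-dependent Euclidean constant, and Reis and Rothvoss [17] treated general pairs of norms with equal weights. Lower bounds in Banach spaces are given in [13]. Estimate (1.1) contains Bárány's theorem and, up to the factor $\pi/2$, the dimension-free bound. To our knowledge it is the first colorful bound of the correct order for every sequence of radii. The sources of the methods are indicated next to the proofs.

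Section 2 fixes the notation. Section 3 proves (1.1) and (1.2) as statements about quadratic forms and constructs the extremal examples. Section 4 applies them to $T_{\mathcal U,\Omega}$ and draws the consequences for the principle of optimality and the proximal subdifferential formula.

## 2. Preliminaries

All spaces are finite-dimensional and Euclidean. We write $\rho_A(\zeta)=\sup_{a\in A}\langle\zeta,a\rangle$, denote the standard basis of $\mathbb R^m$ by $e_1,\dots,e_m$, and put $1/\infty=0$. The mean values of integrable $\mathbb U$-valued functions on an interval form the set $\operatorname{conv}\mathbb U$. Hence
$$\mathcal T(x)=\inf\{t\ge0:(x+t\operatorname{conv}\mathbb U)\cap\Omega\ne\emptyset\}.\tag{2.1}$$

The proximal subdifferential and the proximal normal cone are denoted by $\partial^P$ and $N^P$. We use the following mean value inequality [6, Chap. 3]. If $F:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous, $F(x)<\infty$ and $r<F(y)-F(x)$, then $r<\langle\zeta,y-x\rangle$ for some point $z$ and some $\zeta\in\partial^PF(z)$.

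We call $\Omega$ a *$C^2$ target* if, near each boundary point $w$, it coincides with
$$\{w+z+s\nu:\ z\in H,\ s\ge f(z)\}.\tag{2.2}$$
Here $\nu$ is the inner unit normal, $H=\nu^\perp$, and $f$ is $C^2$ with $f(0)=0$ and $\nabla f(0)=0$. The eigenvalues $k_1\ge\cdots\ge k_{n-1}$ of $\nabla^2f(0)$ are the *principal curvatures* at $w$. They are positive for a ball.

For such a target, let $z$ range over a bounded set. If $d=\mathrm d(z,\Omega)$ is positive and small enough, then $\frac12\mathrm d(\cdot,\Omega)^2$ is $C^2$ near $z$, and its Hessian has the eigenvalues
$$1\quad\text{and}\quad \frac{dk_j}{1+dk_j},\qquad j=1,\dots,n-1.\tag{2.3}$$
Here the $k_j$ are taken at the nearest point of $\Omega$, and $1+dk_j>0$; see [10, Lems. 14.16 and 14.17].

The *geometric join* [5] of sets $V_1,\dots,V_m$ is
$$J(V_1,\dots,V_m)=\Big\{\sum_{i=1}^m\lambda_ia_i:\ a_i\in V_i,\ \lambda_i\ge0,\ \sum_{i=1}^m\lambda_i=1\Big\}.$$
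We call $(V_1,\dots,V_m)$ *balanced* if each $V_i$ is finite, $0\in\operatorname{conv}V_i$ for each $i$, and $\bigcup_iV_i$ lies in some closed ball of radius $1$. If $c$ is the center of this ball, then every $a\in\bigcup_iV_i$ satisfies
$$\|a\|\le2,\qquad \|a\|^2\le1+2\langle a,c\rangle,\qquad \|a\|\le1+\langle a,c\rangle.\tag{2.4}$$
The first inequality holds because the ball contains $0$. The second follows from $\|a-c\|^2\le1$, and the third from the second and $2\|a\|\le1+\|a\|^2$.

Let $Q$ be a symmetric positive definite operator on a space $E$ of dimension $p\ge0$, and put $q(y)=\langle Qy,y\rangle$. Let $R_1\le\cdots\le R_p$ be the eigenvalues of $Q^{-1}$, with orthonormal eigenvectors $\omega_1,\dots,\omega_p$. Put $R_j=\infty$ for $j>p$. Define
$$\Psi_m(Q)=\sup\Big\{\min_{J(V_1,\dots,V_m)}q:\ (V_1,\dots,V_m)\text{ is balanced in }E\Big\}.$$
The same supremum, restricted to $V_1=\cdots=V_m$, is denoted by $\Phi_m(Q)$.

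## 3. Geometric joins and quadratic forms

We begin with a test function of the kind used in Stein's method [18]. Put $\kappa=\sqrt{\pi/2}$.

**Lemma 3.1.** *There is a $C^2$ function $\psi:\mathbb R\to[0,\infty)$ with $0\le\psi''\le\kappa$ and*
$$x\psi'(x)-\psi(x)-\psi''(x)\ge x-\kappa\qquad\forall x\in\mathbb R.$$

*Proof.* For $x\ge0$, let
$$M(x)=\int_0^\infty e^{-xs-s^2/2}\,\mathrm ds=e^{x^2/2}\int_x^\infty e^{-s^2/2}\,\mathrm ds.$$
Then $0<M\le M(0)=\kappa$ and $M'=xM-1$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=M(\max\{x,0\})$. It is convex and nonnegative.

For $x\geq0$, the function $x\psi'-\psi-\psi''$ has derivative $xM-M'=1$ and initial value $-\kappa$, so it equals $x-\kappa$. For $x<0$, it equals $\kappa x^2/2-\kappa\ge x-\kappa$. □

The next theorem is the main step of the paper. Its proof extends the Gaussian argument for the little Grothendieck inequality [2, 11] to the union of the cones spanned by one point of each set. The cancellation in Step 2 is an instance of the balancing condition for weighted fans [9]. Determinant weights and Gaussian vectors on such cones also appear in the algorithmic preprint [20].

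**Theorem 3.2.** *For every positive definite $Q$ and every $m\ge1$,*
$$\frac1{R_1+\cdots+R_m}\le\Psi_m(Q)\le\frac{\pi/2}{R_1+\cdots+R_m}.$$

*Proof.* The lower bound is trivial if $m>p$. If $m\le p$, take $V_i=\{\pm\omega_i\}$. By the Cauchy–Schwarz inequality, every point of the join satisfies
$$q(y)=\sum_{i=1}^m\frac{\lambda_i^2}{R_i}\ge\frac1{R_1+\cdots+R_m}.$$

For the upper bound, let $(V_1,\dots,V_m)$ be balanced, and let $\gamma$ be the minimum of $q$ on its join. A *transversal* is a tuple $\mathbf a=(a_1,\dots,a_m)$ with $a_i\in V_i$.

*Step 1: we may assume that every transversal is linearly independent.* For $0<\eta<1$, consider in $E\times\mathbb R^m$ the operator $Q'=Q\oplus\eta I$ and the sets
$$V_i'=\{(\sqrt{1-\eta^2}\,a,\ \pm\eta e_i):a\in V_i\}.$$
This family is balanced, and all its transversals are independent. The minimum of the new form on its join is at least $(1-\eta^2)\gamma$. As $\eta\to0$, the sum of the $m$ smallest eigenvalues of $(Q')^{-1}$ tends to $R_1+\cdots+R_m$, also when this sum is infinite. So it suffices to prove the bound for families with independent transversals.

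*Step 2: integration by parts.* Choose probability weights $\mu_i$ on $V_i$ with
$$\sum_{a\in V_i}\mu_i(a)\,a=0,\tag{3.1}$$
and put $\mu(\mathbf a)=\prod_i\mu_i(a_i)$. For a transversal $\mathbf a$ and $t\in[0,\infty)^m$, write
$$y=\sum_it_ia_i,\qquad g=Qy=Bt,\qquad G=B^*B,\qquad P=BG^{-1}B^*,$$
where $B:\mathbb R^m\to E$ has the columns $b_i=Qa_i$. The matrix $G$ is positive definite, and $P$ is an orthogonal projection of rank $m$.

Let $\mathbb E$ denote expectation for the probability measure on pairs $(\mathbf a,t)$ with density
$$Z^{-1}\mu(\mathbf a)\,\det G\;e^{-\|g\|^2/2},$$
where $Z\in(0,\infty)$ is the normalizing constant.

Let $\xi(\mathbf a,t)\in\mathbb R^m$ be $C^1$ in $t$, and suppose that $\xi$ and its Jacobian $D\xi$ grow at most polynomially. Since $\|g\|^2=\langle Gt,t\rangle$,
$$\operatorname{div}_t\big(e^{-\|g\|^2/2}G^{-1}\xi\big)=e^{-\|g\|^2/2}\big(\operatorname{tr}(G^{-1}D\xi)-\langle t,\xi\rangle\big).$$
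Integrating over the orthant and summing over $\mathbf a$, we get
$$\mathbb E\big[\langle t,\xi\rangle-\operatorname{tr}(G^{-1}D\xi)\big]=Z^{-1}\sum_{j=1}^m\beta_j,\tag{3.2}$$
where
$$\beta_j=\sum_{\mathbf a}\mu(\mathbf a)\int_{\{t\ge0,\ t_j=0\}}\det G\;(G^{-1}\xi)_j\;e^{-\|g\|^2/2}.$$

We claim that $\beta_j=0$ whenever, on the face $t_j=0$,
$$\xi=B^*z+\chi,\quad\text{where }\chi_j=0\text{ and neither }z\in E\text{ nor }\chi\in\mathbb R^m\text{ depends on }a_j.\tag{3.3}$$
By Cramer's rule, $\det G\,(G^{-1}\xi)_j$ is the determinant of $G$ with column $j$ replaced by $\xi$. The $(k,l)$ entry of this matrix is $\langle b_k,b_l\rangle$ for $l\ne j$, and $\langle b_k,z\rangle+\chi_k$ for $l=j$. Thus $a_j$ occurs only in row $j$, and this row is linear in $a_j$. The determinant is therefore linear in $a_j$. On the face, $g$ does not depend on $a_j$. Summing over $a_j$ and using (3.1) proves the claim.

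*Step 3: three choices of $\xi$.* First take $\xi=B^*z$ with $z\in E$ fixed. Then (3.3) holds on every face, and (3.2) gives $\mathbb E\langle g,z\rangle=0$. Since $z$ is arbitrary,
$$\mathbb E\,y=0.\tag{3.4}$$

Next take $\xi=B^*y=B^*Q^{-1}Bt$. Again (3.3) holds on every face. Here $\langle t,\xi\rangle=q(y)$ and $\operatorname{tr}(G^{-1}D\xi)=\operatorname{tr}(Q^{-1}P)$. Hence
$$W:=\mathbb E\,q(y)=\mathbb E\sum_{j=1}^pR_j\|P\omega_j\|^2\ge R_1+\cdots+R_m,\tag{3.5}$$
because the numbers $\|P\omega_j\|^2$ lie in $[0,1]$ and have sum $m$.

Finally, fix $i$. Put $\hat a_i=a_i/\|a_i\|$, $\ell=\langle\hat a_i,g\rangle$ and $r=B^*\hat a_i=\nabla_t\ell$. With $\psi$ from Lemma 3.1, take
$$\xi=\|a_i\|\big(t_i\psi'(\ell)\,r-\psi(\ell)\,e_i\big).$$
Then $\langle t,\xi\rangle=\|a_i\|t_i(\ell\psi'(\ell)-\psi(\ell))$ and
$$D\xi=\|a_i\|\big(\psi'(\ell)(re_i^\top-e_ir^\top)+t_i\psi''(\ell)\,rr^\top\big).$$
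Since $G^{-1}$ is symmetric, the antisymmetric term contributes nothing to the trace. So
$$\operatorname{tr}(G^{-1}D\xi)=\|a_i\|t_i\psi''(\ell)\|P\hat a_i\|^2\le\|a_i\|t_i\psi''(\ell).$$
Condition (3.3) holds for every $j\ne i$. On the face $t_i=0$ we have
$$(G^{-1}\xi)_i=-\|a_i\|\psi(\ell)(G^{-1})_{ii}\le0,$$
so $\beta_i\le0$. By (3.2),
$$\mathbb E\Big[\|a_i\|t_i\big(\ell\psi'(\ell)-\psi(\ell)-\psi''(\ell)\big)\Big]\le0.$$
Lemma 3.1 now gives
$$\mathbb E\big[t_i\langle a_i,g\rangle\big]\le\kappa\,\mathbb E\big[t_i\|a_i\|\big].\tag{3.6}$$

*Step 4: conclusion.* Put $s=t_1+\cdots+t_m$. Summing (3.6) over $i$ and using (2.4) and (3.4), we obtain
$$W\le\kappa\,\mathbb E\big[s+\langle y,c\rangle\big]=\kappa\,\mathbb E\,s.$$
For $s>0$ the point $y/s$ belongs to the join, so $\gamma s^2\le q(y)$. Therefore
$$\gamma W^2\le\kappa^2\,\mathbb E[\gamma s^2]\le\kappa^2W.$$
Thus $\gamma\le\kappa^2/W$, and (3.5) finishes the proof. □

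A linear change of variables gives the following form of the theorem.

**Corollary 3.3.** *Let $U_1,\dots,U_m\subset\mathbb R^n$ lie in an ellipsoid with semiaxes $\sigma_1\ge\cdots\ge\sigma_n>0$, where $m\le n$. If $v\in\operatorname{conv}U_i$ for all $i$, then*
$$\mathrm d\big(v,J(U_1,\dots,U_m)\big)\le\sqrt{\pi/2}\,\big(\sigma_1^{-2}+\cdots+\sigma_m^{-2}\big)^{-1/2}.$$
*For every ellipsoid this bound is attained up to the factor $\sqrt{\pi/2}$.*

*Proof.* We may assume that the sets are finite. The ellipsoid is a translate of the image of the closed unit ball under a symmetric positive definite operator $S$. Apply Theorem 3.2 to $V_i=S^{-1}(U_i-v)$ and $Q=S^2$. For the last assertion, let $v$ be the center and let $U_i$ consist of the endpoints of the $i$th axis. □

For $\sigma_j=j^{-\alpha}$ with $\alpha>0$, the worst distance is thus of order $m^{-\alpha-1/2}$, whereas the dimension-free bound is $m^{-1/2}$.

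The next two examples show that both constants in Theorem 3.2 are optimal. The second adapts the standard extremal configuration for the little Grothendieck inequality [2, 11].

**Example 3.4.** Let $Q=I/R$ and $m\le p$. Given a balanced family, choose the $a_i$ independently with laws $\mu_i$ satisfying (3.1). By (2.4), the mean of $\|a_i\|^2$ is at most $1$. The mean of $q\big((a_1+\cdots+a_m)/m\big)$ is therefore at most $1/(mR)$. Hence $\Psi_m(Q)=1/(mR)$.

**Example 3.5.** Let $d\ge2$, and let $\tau_d$ be the mean absolute value of one coordinate on the unit sphere of $\mathbb R^d$. The product of $\tau_d$ and the mean norm of a standard Gaussian vector in $\mathbb R^d$ is $\sqrt{2/\pi}$. So $d\tau_d^2\to2/\pi$ as $d\to\infty$.

Take a uniformly distributed sequence $(\theta_i)$ on this sphere. The averages of $\langle\theta_i,z\rangle^2$ and of $|\langle\theta_i,z\rangle|$ tend to $1/d$ and $\tau_d$. By equicontinuity, the convergence is uniform over unit vectors $z$. Given $0<\varepsilon<1$, we can thus choose $m>d$ such that $\theta_1,\dots,\theta_m$ span $\mathbb R^d$ and
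$$\sum_{i=1}^m\langle\theta_i,z\rangle^2\ge\frac{1-\varepsilon}{d\tau_d}\sum_{i=1}^m|\langle\theta_i,z\rangle|\qquad\text{whenever }\|z\|=1.\tag{3.7}$$

Define $A:\mathbb R^m\to\mathbb R^d$ by $At=\sum_it_i\theta_i$, and let $\Pi$ be the orthogonal projection onto $\ker A$. In the $m$-dimensional space $E=\mathbb R^d\times\ker A$, put
$$V_i=\{\pm(\sqrt{1-\varepsilon}\,\theta_i,\ \sqrt\varepsilon\,\Pi e_i)\},\qquad Q_L=I\oplus LI\quad(L>0).$$
The family is balanced, and $R_1+\cdots+R_m\ge d$. The minimum of the form on the join is
$$\gamma_L=\min_{\|t\|_1=1}\big((1-\varepsilon)\|At\|^2+L\varepsilon\|\Pi t\|^2\big).$$
As $L\to\infty$, compactness shows that $\gamma_L$ tends to the minimum of $(1-\varepsilon)\|At\|^2$ subject to $\|t\|_1=1$ and $\Pi t=0$. Such a vector has the form $t=\lambda A^*z$ with $\lambda>0$ and $\|z\|=1$. By (3.7),
$$\|At\|\ge\langle At,z\rangle=\lambda\sum_i\langle\theta_i,z\rangle^2\ge\frac{1-\varepsilon}{d\tau_d}.$$
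Consequently,
$$\liminf_{L\to\infty}\,(R_1+\cdots+R_m)\,\Psi_m(Q_L)\ge\frac{(1-\varepsilon)^3}{d\tau_d^2}.$$
The right side tends to $\pi/2$ as $\varepsilon\to0$ and $d\to\infty$.

We turn to equal sets. The upper bound below adapts the descent through the faces of a simplex that Bárány and Füredi [4] used for the Euclidean norm.

**Theorem 3.6.** *Put $A_j=\sqrt{R_1}+\cdots+\sqrt{R_j}$ and $S_m=\sum_{j=m}^pA_j^{-2}$, with $S_m=0$ for $m>p$. Then*
$$\tfrac1{64}S_m\le\Phi_m(Q)\le S_m.$$

*Proof.* Let $V$ be a finite subset of the closed unit ball with center $c$, with $0\in\operatorname{conv}V$. Let $\gamma_j$ be the minimum of $q$ over convex combinations of at most $j$ points of $V$. By Carathéodory's theorem, $\gamma_j=0$ for $j>p$. For the upper bound it suffices to prove
$$\gamma_j\le\gamma_{j+1}+A_j^{-2},\qquad1\le j\le p.\tag{3.8}$$

Let $y$ attain $\gamma_{j+1}$. If $y$ is a convex combination of $j$ points of $V$, then (3.8) is clear. Otherwise $y=\sum_{i=0}^j\lambda_ia_i$, with all $\lambda_i>0$ and with affinely independent $a_i\in V$. Let $L$ be the $j$-dimensional subspace parallel to their affine hull. By minimality, $q(y+z)=q(y)+q(z)$ for $z\in L$.

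Write the barycentric coordinates of $y+z$ as $\lambda_i+\langle b_i,z\rangle$, with $b_i\in L\setminus\{0\}$. Then $\sum_ib_i=0$, and $z=\sum_i\langle b_i,z\rangle(a_i-c)$ for $z\in L$. Let $D$ be the symmetric positive definite operator on $L$ with $q(Dz)=\|z\|^2$. By Cauchy interlacing and the last identity,
$$A_j\le\operatorname{tr}D=\sum_i\langle Db_i,a_i-c\rangle\le\sum_i\|Db_i\|.$$
Hence $r:=\min_i\lambda_i/\|Db_i\|\le1/A_j$. Suppose that the minimum is attained at $i=0$, and put $z=-rD^2b_0/\|Db_0\|$. All barycentric coordinates of $y+z$ are nonnegative, and the one with index $0$ vanishes. Since $q(z)=r^2$, we get (3.8).

For the lower bound we may assume $m\le p$. Fix $j$ with $m\le j\le p$, and take
$$V=\{0,\omega_1,\dots,\omega_j\}-\frac1{2A_j}\sum_{i=1}^j\sqrt{R_i}\,\omega_i.$$
This set lies in a unit ball and has $0$ in its convex hull. Let $y$ be a convex combination of $m$ of its points. For each $i$ such that the translate of $\omega_i$ is not used, the $i$th coordinate contributes $1/(4A_j^2)$ to $q(y)$. There are at least $j-m$ such indices. If there are none, then $j=m$ and the translate of $0$ is not used. In that case the coordinates of $y$ have sum $1/2$, so $1/4\le q(y)\sum_{i\le j}R_i\le q(y)A_j^2$. Thus
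$$\Phi_m(Q)\ge\frac{\max\{1,j-m\}}{4A_j^2}\ge\frac{j+1-m}{8A_j^2}.\tag{3.9}$$

Now let $j\le p$ be the largest index with $A_j\le2A_m$, and put $s=j+1-m$. The sequence $(A_l)$ is convex, so $A_l\ge A_m(s+l-m)/s$ for $j<l\le p$. Therefore
$$S_m\le\frac s{A_m^2}+\frac{s^2}{A_m^2}\sum_{k\ge2s}\frac1{k^2}\le\frac{2s}{A_m^2}\le\frac{8s}{A_j^2}\le64\,\Phi_m(Q),$$
where the last step is (3.9). □

## 4. Minimal time functions without convexity

Let $\Omega$ be a $C^2$ target and $w$ a boundary point, with $\nu$, $H$ and $f$ as in (2.2). Let $E\subset H$ be spanned by the eigenvectors of $\nabla^2f(0)$ with positive eigenvalues, and let $Q$ be the restriction of $\nabla^2f(0)$ to $E$. Thus $p$ is the number of positive principal curvatures at $w$, and $R_j=1/k_j$ for $j\le p$.

Fix $\delta>0$ and a vector $v$ with $h=\langle v,\nu\rangle>0$. Put $x_t=w-tv$.

**Definition 4.1.** A collection $\mathcal U=\{U_1,\dots,U_m\}$ is *admissible at time* $t>0$ if

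(i) $\mathbb U$ lies in a closed ball of radius $\delta$;

(ii) $v\in\operatorname{conv}U_i$ for every $i$;

(iii) $\mathcal T(x_t)=t$, that is, $v$ is an optimal mean velocity from $x_t$.

Let $\Delta_m(t)$ be the supremum of $T_{\mathcal U,\Omega}(x_t)-\mathcal T(x_t)$ over these collections. Let $\Delta_m^=(t)$ be the supremum over those with $U_1=\cdots=U_m$.

Some condition like (ii) is needed for the number of sets to matter, since adding copies of $\{0\}$ changes neither function. Note also that replacing several sets by their union cannot decrease $T_{\mathcal U,\Omega}$ and does not change $\mathcal T$. So the upper bound below also applies if, instead of (ii), the collection splits into $m$ groups whose unions each have $v$ in their convex hull. For $m=1$ this only requires $v\in\operatorname{conv}\mathbb U$.

**Theorem 4.2.** *Under the above assumptions,*
$$\lim_{t\to0^+}\frac{\Delta_m(t)}{t^2}=\frac{\delta^2}{2h}\Psi_m(Q),\qquad\lim_{t\to0^+}\frac{\Delta^=_m(t)}{t^2}=\frac{\delta^2}{2h}\Phi_m(Q).\tag{4.1}$$
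*In particular,*
$$\frac{\delta^2}{2h(R_1+\cdots+R_m)}\le\lim_{t\to0^+}\frac{\Delta_m(t)}{t^2}\le\frac\pi2\cdot\frac{\delta^2}{2h(R_1+\cdots+R_m)}.\tag{4.2}$$
*For $m\le p$, the lower bound is realized by the disjoint sets $U_i=\{v\pm\delta\omega_i\}$. It is an equality when $\Omega$ is a ball. The factor $\pi/2$ cannot be replaced by a smaller constant independent of $m$ and $n$, even for ellipsoids.*

*Proof.* Extend $q$ to $H$ by $q(z)=\langle\nabla^2f(0)z,z\rangle$, and put $v'=v-h\nu$. Apply the implicit function theorem to the equation $sh=f(z+sv')$. It shows that, near $w$, the set $\Omega$ coincides with $\{w+z+sv:z\in H,\ s\ge\varphi(z)\}$, where
$$\varphi(z)=\frac{q(z)}{2h}+o(\|z\|^2).$$
In particular, $\varphi\ge0$ near $0$ in $E$.

Fix $\varepsilon>0$. For all sufficiently small $t$, all $s\in[0,2t]$ and all $y\in H$ with $\|y\|\le2$, we have
$$x_t+s(v+\delta y)\in\Omega\iff s-t\ge\varphi(s\delta y),\tag{4.3}$$
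$$\Big|\varphi(s\delta y)-\frac{\delta^2s^2}{2h}q(y)\Big|\le\varepsilon t^2.\tag{4.4}$$

*Lower bounds.* Let $(V_1,\dots,V_m)$ be balanced in $E$, let $\gamma$ be the minimum of $q$ on its join, and put $U_i=v+\delta V_i$. Every point of $\operatorname{conv}\mathbb U$ has the form $v+\delta y$ with $y\in E$ and $\|y\|\le2$. For such $y$ and small $t$, (4.3) shows that $x_t+s(v+\delta y)\in\Omega$ forces $s\ge t$. Hence $\mathcal T(x_t)=t$ by (2.1), and the collection is admissible.

A path of duration $s$ using one velocity from each set ends at $x_t+s(v+\delta y)$ with $y\in J(V_1,\dots,V_m)$. If it ends in $\Omega$, then either $s>2t$ or, by (4.3) and (4.4),
$$s-t\ge\Big(\frac{\delta^2\gamma}{2h}-\varepsilon\Big)t^2.$$
Since $\varepsilon$ is arbitrary,
$$\liminf_{t\to0^+}\frac{T_{\mathcal U,\Omega}(x_t)-\mathcal T(x_t)}{t^2}\ge\frac{\delta^2\gamma}{2h}.\tag{4.5}$$
Taking the supremum over all balanced families, or over those with equal sets, gives the lower bounds in (4.1).

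*Upper bounds.* Let $\mathcal U$ be admissible at time $t$. We claim that $\langle u-v,\nu\rangle\le0$ for all $u\in\mathbb U$. Otherwise, for small $\lambda>0$, the velocity $v_\lambda=v+\lambda(u-v)\in\operatorname{conv}\mathbb U$ would satisfy
$$x_t+tv_\lambda=w+t\lambda(u-v)\in\operatorname{int}\Omega.$$
By (2.1), this would give $\mathcal T(x_t)<t$.

Write $v$ as a convex combination, with positive weights, of finitely many points of $U_i$. By the claim, these points lie in $v+H$. Thus $U_i\supset v+\delta V_i$ for a family $(V_1,\dots,V_m)$ that is balanced in $H$. The orthogonal projection $\Pi_E$ onto $E$ maps it to a balanced family and maps join onto join. Moreover, $q(y)\le q(\Pi_Ey)$ for $y\in H$. So some $y\in J(V_1,\dots,V_m)$ satisfies $q(y)\le\Psi_m(Q)$.

Put $C=\delta^2\Psi_m(Q)/(2h)$ and $s=t+(C+2\varepsilon)t^2$. For $t$ below a threshold independent of $\mathcal U$, we have $s\le2t$ and
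$$\varphi(s\delta y)\le Cs^2+\varepsilon t^2\le s-t.$$
By (4.3), $T_{\mathcal U,\Omega}(x_t)\le s$. Hence $\Delta_m(t)\le(C+2\varepsilon)t^2$. If the $U_i$ are equal, we choose the $V_i$ equal and use $\Phi_m(Q)$ instead. This proves (4.1).

Now (4.2) and the assertion on two-point sets follow from Theorem 3.2, its proof and (4.5). The assertion on balls follows from Example 3.4 if $m\le p$, and from (4.2) if $m>p$. Finally, every positive definite $Q$ occurs at the origin for the ellipsoid $\{(z,s):q(z)+(s-1)^2\le1\}$. The last assertion therefore follows from Example 3.5. □

**Example 4.3.** Let $\Omega$ be a ball of radius $R$ in $\mathbb R^{m+1}$. Then $\Psi_m(Q)=1/(mR)$, while Theorem 3.6 gives $\Phi_m(Q)\le1/(m^2R)$. Equality holds because a regular $m$-simplex of circumradius $1$ has inradius $1/m$. Thus, in the worst case, $m$ different sets lose asymptotically $m$ times as much time as one set used $m$ times.

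We next observe that, for finite sets, any loss also destroys the principle of optimality [16, Cor. 3.11] and the proximal subdifferential formula [16, Thm. 4.3].

**Proposition 4.4.** *Let $\Omega$ be any nonempty closed set, let the $U_i$ be finite, and write $T=T_{\mathcal U,\Omega}$. The following are equivalent.*

*(a) $T=\mathcal T$.*

*(b) $T(x-\lambda u)\le T(x)+\lambda$ for all $x\in\mathbb R^n$, $u\in\mathbb U$ and $\lambda\ge0$.*

*(c) Whenever $0<T(x)<\infty$,*
$$\partial^PT(x)=N^P_{\{T\le T(x)\}}(x)\cap\{\zeta:\max_i\rho_{U_i}(-\zeta)=1\}.$$

*Proof.* Assume (a). By (2.1), $T$ is the minimal time function of the pair of bounded convex sets $\operatorname{conv}\mathbb U$ and $\{0\}$. Then (c) is [16, Thm. 4.3] for this pair, and it is vacuous if $\mathbb U=\{0\}$.

Assume (c). The sets $\{T\le r\}=\Omega-[0,r]J(U_1,\dots,U_m)$, $r\ge0$, are closed. So $T$ is lower semicontinuous and vanishes exactly on $\Omega$. Every proximal subgradient $\zeta$ of $T$ satisfies $\rho_{\mathbb U}(-\zeta)\le1$. Outside $\Omega$ this follows from (c), and at $x\in\Omega$ it follows from $T(x-\lambda u)\le\lambda$. If (b) failed, the mean value inequality would give a proximal subgradient with $\langle\zeta,-\lambda u\rangle>\lambda$, a contradiction.

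Assume (b). If $x+\sum_k\lambda_ku_k\in\Omega$ for finitely many $u_k\in\mathbb U$ and $\lambda_k\ge0$, then repeated use of (b) gives $T(x)\le\sum_k\lambda_k$. By (2.1), we get (a). □

Thus, whenever a $C^2$ target has $m$ positive principal curvatures at some point, (a), (b) and (c) all fail for some $m$ disjoint two-point sets. Our last theorem shows that if there is no such point, the loss in Definition 4.1 vanishes exactly and at all times. Counting free variables against Hessian eigenvalues, as we do in the proof, is familiar in nonconvex programming; see, *e.g.*, [12].

**Theorem 4.5.** *For a $C^2$ target $\Omega$ and $m\ge1$, the following are equivalent.*

*(i) At every boundary point, fewer than $m$ principal curvatures are positive.*

*(ii) For every collection $\mathcal U$ of $m$ sets, every $v\in\bigcap_i\operatorname{conv}U_i$ and every $\tau\ge0$, the inclusion $x+\tau v\in\Omega$ implies $T_{\mathcal U,\Omega}(x)\le\tau$.*

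*(iii) $T_{\mathcal U,\Omega}=\mathcal T$ for every collection of $m$ equal sets.*

*(iv) Every collection of $m$ equal finite sets has the properties (a)–(c).*

*Proof.* By (2.1), (ii) implies (iii). By Proposition 4.4, (iii) implies (iv). If (i) fails at $w$, then $\Phi_m(Q)>0$ by Theorem 3.6, and (4.5) shows that (iv) fails.

It remains to deduce (ii) from (i). Passing to subsets, we may assume that the $U_i$ are finite. Fix $0<\eta<1$ and put $c(s)=s+\eta(1-e^{-s})$. On $[0,\infty)$ we have $1<c'\le1+\eta$ and $c''<0$. For $L>0$, minimize
$$\eta t_0+\sum_{i=0}^mc(t_i)+L\,\mathrm d(z,\Omega)^2,\qquad z=x+t_0v+\sum_{i=1}^mt_iu_i,$$
over $t_0,\dots,t_m\ge0$ and $u_i\in U_i$. A minimizer exists by coercivity. Comparison with $(\tau,0,\dots,0)$ shows that it satisfies
$$\sum_{i=0}^mt_i\le(1+2\eta)\tau,\qquad\mathrm d(z,\Omega)^2\le3\tau/L.\tag{4.6}$$
So $z$ stays in a bounded set, and for large $L$ the description (2.3) applies if $z\notin\Omega$. We claim that $t_0=0$ for such $L$.

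Suppose that $t_0>0$. Then $z\notin\Omega$, since otherwise decreasing $t_0$ by a small $\sigma$ would save at least $\sigma$ and cost at most $L\sigma^2\|v\|^2$. Let $\zeta$ be the gradient of $-L\,\mathrm d(\cdot,\Omega)^2$ at $z$. Stationarity in $t_0$ gives
$$\langle\zeta,v\rangle=\eta+c'(t_0)>1+\eta=c'(0).$$
Each $U_i$ therefore contains a point $u$ with $\langle\zeta,u\rangle>c'(0)$. If $t_i$ were zero, we could replace $u_i$ by this point and lower the objective by increasing $t_i$. Hence $t_0,\dots,t_m$ are all positive, and the Hessian of the objective in these variables is positive semidefinite.

Since $c''<0$, the Hessian of $\mathrm d(\cdot,\Omega)^2$ at $z$ must then have at least $m+1$ positive eigenvalues. By (2.3) and (i), it has at most $m$. This contradiction proves the claim.

Let $L\to\infty$ along a sequence for which the minimizers converge. Since $t_0=0$, (4.6) yields $T_{\mathcal U,\Omega}(x)\le(1+2\eta)\tau$. Letting $\eta\to0^+$ gives (ii). □

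## 5. Conclusion

We have measured how far the identity $T_{\mathcal U,\Omega}=\mathcal T$ of Nguyen and Qin extends to nonconvex sets. For a $C^2$ target, transversal arrival and $m$ sets in a ball of fixed radius that each generate the optimal mean velocity, the worst second-order loss is determined by the sum of the $m$ smallest positive radii of curvature, up to the optimal factor $\pi/2$. For $m$ equal finite sets, the identity, the principle of optimality and the proximal subdifferential formula hold for all dynamics exactly when the $C^2$ target nowhere has $m$ positive principal curvatures.

We have not determined the exact value of $\Psi_m(Q)$ for each $Q$, and the constant $64$ in Theorem 3.6 has not been optimized. Theorem 4.2 also leaves open the size of the loss for tangential arrival and for nonsmooth targets.
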